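\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Enc}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{Replicate or Communicate: The Cost of Exact Straggler-Resilient
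Gradients under Nonlinear Data Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
There are two standard ways to compute an exact gradient over $n$ examples in
$\R^d$ when any $s$ of $P$ workers may straggle. Gradient coding stores every
example $s+1$ times and sends one vector per worker. OverSketched Newton stores
erasure-coded data at constant redundancy, but it takes two rounds and passes
one number per example through the master. We prove that no analytic encoding
of the data, linear or not, has the advantages of both, and we determine the
tradeoff between them. For logistic regression, the least redundancy at which
$C$ real numbers of communication suffice is
$\Theta(\min\{s,\,1+\log(n/C)/\log(P/s)\})$, for $s\le P/2$ and
$10P^2d\le C\le n$. The lower bound allows any number of rounds and arbitrarily
long programs built from elementary functions. For encodings that must serve
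every convex loss, we determine the tradeoff up to an additive constant in the
redundancy. For such encodings we also show that one round admits essentially
nothing better than replicating part of the data and downloading the rest. The
main new tool is a reduction from nonlinear to linear encodings that rests on
the Ax--Schanuel theorem.
\end{abstract}

\section{Introduction}

A distributed optimization method computes a gradient in every iteration, and a
few slow workers, called \emph{stragglers}, can hold up each of these
computations. Gupta, Kadhe, Courtade, Mahoney and Ramchandran \cite{osn} report
that about $2\%$ of several thousand AWS Lambda workers straggle. Redundant
storage removes the delay. On a serverless platform it is expensive, because
short-lived workers must fetch their data again and again.

\emph{Gradient coding} \cite{tandon} tolerates $s$ stragglers by placing each
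example on $s+1$ workers. It takes one round, it works for every loss, and its
communication does not depend on the number $n$ of examples. In one experiment
of \cite{osn}, however, moving the replicas cost more than waiting for the
stragglers.

\emph{OverSketched Newton} \cite{osn} avoids replication. The gradient of a
generalized linear model consists of two matrix-vector products with an
entrywise nonlinearity between them. Each product can be computed on
erasure-coded data \cite{lee}, at a redundancy that does not grow with $s$. The
price is a second round, and a vector of length $n$ that travels to the master
and back so that the nonlinearity can be applied to decoded values.

For least squares there is no such price: coded data give constant redundancy,
one round and one vector per worker \cite{pcr,lcc}. This raises the question of
whether a better encoding does the same for logistic regression, the main
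application in \cite{osn}. The known lower bounds for gradient coding assume
that workers store raw examples, so they do not answer it. Nor can nonlinear
encodings be dismissed. If $x_1,\dots,x_n$ are scalars and the workers store an
erasure code of the coefficients of $q(w)=\prod_i(w-x_i)$, then two numbers per
worker suffice to evaluate $\sum_i 1/(w-x_i)=q'(w)/q(w)$.

\subsection{Main Contributions}

We answer the question in the negative and find the tradeoff. Let $\rho$ be the
total storage divided by the size of the data, let $\zeta=s/P$, and let $C$ be
the number of reals communicated.

\begin{itemize}
\item \textbf{Logistic regression.} Every scheme with $1\le\rho\le s/4$ has
$C\ge \frac{n}{64}(\zeta/e)^{6\rho}$ (Theorem~\ref{thm:logistic}). The encoding
may be any analytic map, designed for this loss. The workers and the master may
interact freely and run arbitrarily long programs of elementary functions. A
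hybrid of replication and coding has $C=O(n\zeta^{\rho-O(1)}+P^2d)$ for
$\zeta\le 1/2$ (Theorem~\ref{thm:upper}). This determines the optimal redundancy
up to an absolute constant factor (Corollary~\ref{cor:tradeoff}).

\item \textbf{General losses.} If the encoding must serve every convex loss, as
those of \cite{tandon,osn} do, then $C\ge n\binom{s}{\rho}/\binom{P}{\rho}$ for
integer $\rho$ and all analytic protocols (Theorem~\ref{thm:general}). The
hybrid attains this order with at most $2/(1-\zeta)$ additional redundancy.

\item \textbf{One round.} For such encodings, a one-round scheme must download a
constant fraction of the entire data set unless $\rho$ is close to $s+1$. We find
the optimal download up to a factor $1/(1-\zeta)$ and an additive $Pd$
(Theorem~\ref{thm:oneround}). With a linear decoder, the bound $\rho\ge s+1$ of
\cite{tandon} holds for every analytic encoding, already for the logistic loss
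(Theorem~\ref{thm:linear}).
\end{itemize}

Like the theory of gradient coding, these results concern exact recovery over
the reals. They do not bound the cost of approximate gradients, and they do not
cover encodings that act on the bits of quantized data.

\subsection{Related Work}

{\bf Gradient Coding:}
Tandon et al.\ \cite{tandon} proved that $s+1$ replicas are necessary when
workers hold raw examples and send linear combinations of partial gradients. Ye
and Abbe \cite{yeabbe} extended the bound to shorter messages, again for raw
examples. Approximate gradient codes give up the examples whose replicas have all
straggled. The fact that $r$ replicas lose a fraction of about $\zeta^r$ is
familiar from that literature \cite{wls,gw}. Our upper bound recovers the lost
examples from coded storage. Our lower bounds show that no encoding makes this
fraction essentially cheaper to handle.

{\bf Computing on Coded Data:}
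Coded matrix-vector multiplication is due to Lee et al.\ \cite{lee}. Lagrange
coded computing \cite{lcc} and polynomially coded regression \cite{pcr} handle
polynomials, at a redundancy proportional to the degree. The converse in
\cite{lcc} is for linear encodings. Non-polynomial functions are usually
approximated \cite{cpml,berrut,gcc}. Shutty and Wootters \cite{sw} study the
bandwidth needed to evaluate linear functions on Reed--Solomon-coded data. We
know of no earlier result that forces replication when the stored data may be
encoded nonlinearly.

{\bf Communication over the Reals and Superpositions:}
Counting real-valued messages under a smoothness assumption goes back to Abelson
\cite{abelson} and to Luo and Tsitsiklis \cite{lt}. There the input coordinates
are split between the parties, whereas here the designer chooses overlapping
nonlinear views. Lemma~\ref{lem:eliminate} is a variable-coefficient form of the
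annihilation of ridge functions by directional derivatives \cite{ds}, and is
related to the work of Vitushkin and Henkin on linear superpositions \cite{vh}.
Ostrowski \cite{ostrowski} already used differential transcendence to rule out
superpositions. Lemma~\ref{lem:cube} combines the cube argument of Babai, Nisan
and Szegedy \cite{bns} with reverse-mode differentiation \cite{bs}, and uses
codimension in place of probability, as in \cite{kmz}. Lemma~\ref{lem:twist}
rests on Ax's theorem \cite{ax}, applied to a tower of exponentials and
logarithms as in Risch's structure theorem \cite{risch}.

\section{Straggler-Resilient Gradients: An Overview}\label{sec:model}

The data are $\X=[\x_1,\dots,\x_n]\in\R^{d\times n}$. For a loss
$\ell:\R\to\R$ and a model $\w\in\R^d$, the objective is
$f(\w)=\sum_i\ell(\x_i^T\w)$, and we want
\begin{equation}\label{eq:grad}
\nabla f(\w)=\sum_{i=1}^n \ell'(\alpha_i)\,\x_i,\qquad \alpha_i=\x_i^T\w .
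\end{equation}
Logistic regression is the case $\ell(z)=\log(1+e^{-z})$, with the labels
absorbed into the signs of the examples. A regularizer does not involve the data
and can be added by the master.

There are $P$ workers, of which at most $s$ straggle, where $1\le s\le P-2$. We
put $\zeta=s/P$. Before $\w$ is known, worker $j$ stores
$\Enc_j(\X)\in\R^{m_j}$. The master stores nothing. For $\rho\ge1$, we say that
the encoding has \emph{redundancy} $\rho$ if $\sum_j m_j\le\rho nd$.

The query $\w$ is then given to all parties for free, and they exchange real
numbers. Each message is a function of $\w$, of the sender's storage and of the
numbers that the sender has received. In the end the master must output
\eqref{eq:grad}. The \emph{communication} $C$ is the worst-case number of reals
sent, where a number is counted once for each recipient. A \emph{round} consists
of messages from the master to the workers, followed by their replies.

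Our upper bounds hold when an adversary picks new stragglers in every round. Our
lower bounds for interactive schemes hold even when the straggler set $S$ is
fixed and announced in advance, and workers may talk to each other. In a
\emph{one-round scheme}, worker $j$ sends one message that depends only on
$\Enc_j(\X)$ and $\w$, the master decodes from any $P-s$ messages, and $C$ is the
total length of the $P$ messages.

The tradeoff is governed by the probability that $r$ given workers all lie in a
uniformly random set of $s$ workers:
\begin{equation}\label{eq:Pi}
\Pi(r)=\frac{\binom{s}{r}}{\binom{P}{r}}
      =\frac{\binom{P-r}{P-s}}{\binom{P}{s}}\le\zeta^r,\qquad r=0,1,\dots,P.
\end{equation}
We extend $\Pi$ to real $r\ge0$ by linear interpolation, with $\Pi(r)=0$ for
$r\ge s+1$. The differences $\Pi(r)-\Pi(r+1)=\binom{P-r-1}{P-s-1}/\binom Ps$ are
nonnegative and nonincreasing, so $\Pi$ is nonincreasing and convex.

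\section{The Storage--Communication Tradeoff}\label{sec:results}

We begin with a scheme that interpolates between the two known ones. It keeps
$r$ raw copies and one coded copy of the data. The coded copy is used, in the
manner of \cite{osn}, only for examples whose raw copies have all straggled. The
last step is Lagrange coding in degree two \cite{lcc}.

Let $K=\lceil (P-s)/2\rceil$ and $\kappa=P/K\le 2/(1-\zeta)$. Split the examples
into blocks of size $K$. Fix distinct reals $\tau_1,\dots,\tau_K,z_1,\dots,z_P$.
For a block $b$, let $\mathbf p_b(z)$ be the $\R^d$-valued polynomial of degree
less than $K$ whose value at $\tau_k$ is the $k$-th example of the block.

\begin{algorithm}[t]
\SetKwInOut{Input}{Input}
\Input{Query $\w$; a set $R_b$ of $r$ workers for each block $b$}
\textbf{Storage}: Worker $j$ holds $\mathbf p_b(z_j)$ for every $b$, and the raw
block $b$ if $j\in R_b$\\
\textbf{Replicas}: For each $r$-set $R\ni j$, worker $j$ sends the partial
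gradient over the blocks with $R_b=R$. If $S$ is the set of stragglers in this
round, call $b$ \emph{lost} when $R_b\subseteq S$\\
\textbf{Margins}: The master announces $S$. Worker $j$ sends
$\mathbf p_b(z_j)^T\w$ for each lost $b$. The master interpolates, and forms the
polynomial $\beta_b$ of degree less than $K$ with
$\beta_b(\tau_k)=\ell'(\mathbf p_b(\tau_k)^T\w)$\\
\textbf{Products}: The master sends $S$ and the numbers $\beta_b(z_j)$ to worker
$j$, which returns $\sum_{b\text{ lost}}\beta_b(z_j)\mathbf p_b(z_j)$\\
\textbf{Decoding}: The master interpolates
$\sum_{b\text{ lost}}\beta_b\mathbf p_b$, sums its values at
$\tau_1,\dots,\tau_K$, and adds one partial gradient for each $R\not\subseteq S$
\caption{Exact gradient from $r$ replicas and one coded copy}
\label{algo:hybrid}
\end{algorithm}

\begin{theorem}[\textbf{Achievability}]\label{thm:upper}
Let $0\le r\le s$ be an integer and let $K$ divide $n$. There is a linear
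encoding with redundancy $r+\kappa$ from which, for every loss, the gradient can
be computed with
\[
C\le 4\kappa\, n\,\Pi(r)+5P^2d .
\]
If $K\binom Pr$ divides $n$, then Algorithm~\ref{algo:hybrid} achieves
$C\le 2\kappa n\Pi(r)+\big(r\binom Pr+3P\big)d$ in three rounds.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-upper}.
\end{proof}

\subsection{Lower Bounds for General Losses}

Some regularity is needed, since otherwise the digits of many reals could be
packed into one.

{\bf Assumptions:}
\begin{enumerate}
\item The maps $\Enc_1,\dots,\Enc_P$ are real analytic on some nonempty connected
open set $\cU\subseteq\R^{d\times n}$.
\item For each straggler set there is an open dense subset of $\cU\times\R^d$
near each point of which the pattern of messages is fixed, and every message and
the output are analytic functions of their arguments.
\end{enumerate}

These assumptions allow branching, and they put no limit on local computation.
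The hard losses are small convex perturbations of the logistic loss. Fix any
$\epsilon>0$, let $a_1,a_2,\dots$ be independent and uniform in $[0,1]$, and put
\begin{equation}\label{eq:loss}
\ell_\ba(z)=\log(1+e^{-z})+\epsilon\sum_{k\ge1}a_k2^{-k}e^{z/k}.
\end{equation}
In the next two theorems the encoding is fixed first. The protocol may depend on
the loss in an arbitrary way. In particular, it is not restricted to using the
loss as a black box.

\begin{theorem}[\textbf{Any number of rounds}]\label{thm:general}
Fix an encoding with redundancy $\rho$ that satisfies Assumption 1. For almost
every $\ba$, every protocol for the loss $\ell_\ba$ that satisfies Assumption 2
has
\[
C\ge n\,\Pi(\rho).
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-general}.
\end{proof}

Interaction is essential to the exponential decay in Theorem~\ref{thm:upper}.
In one round the decay is only linear, and the scale is $nd$ instead of $n$.

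\begin{theorem}[\textbf{One round}]\label{thm:oneround}
Let $\kappa_0=P/(P-s)$. Fix an encoding with redundancy $\rho\le s+1$ that
satisfies Assumption 1. For almost every $\ba$, every one-round scheme for
$\ell_\ba$ that satisfies Assumption 2 has
\[
C\ge \phi\, nd,\qquad\text{where }\ \phi=\frac{s+1-\rho}{s+1-\kappa_0}.
\]
Conversely, if $\rho\ge\kappa_0$ and $\phi n$ is a multiple of $P-s$, then a
one-round scheme with $C\le\kappa_0\phi nd+Pd$ exists for every loss.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-oneround}.
\end{proof}

\subsection{Lower Bounds for Logistic Regression}

The results above leave open whether an encoding could exploit the special form
of the logistic loss, for instance the identity $e^{x+y}=e^xe^y$. We now allow
the encoding to be designed for this loss. It is still an arbitrary analytic map,
and only the computation at query time is restricted.

{\bf Assumptions:}
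\begin{enumerate}
\setcounter{enumi}{2}
\item The parties run programs that take $\w$ as an input and use real constants,
arithmetic, comparisons, $\exp$, $\log$, and trigonometric functions and their
inverses. Each operation is applied only where it is analytic, and the protocol
always halts.
\end{enumerate}

There is no bound on the running time. Roots, powers and rounding can be
expressed by these operations. Assumption 3 implies Assumption 2; see
Section~\ref{sec:pf-logistic}.

\begin{theorem}[\textbf{Logistic regression, any number of rounds}]
\label{thm:logistic}
Consider a scheme for the logistic loss with redundancy $\rho$ that satisfies
Assumptions 1 and 3. Then $C\ge 2^{-(P-s+3)}\,n\,\Pi(\rho)$. If
$1\le\rho\le s/4$, then also
\[
C\ge\frac{n}{64}\Big(\frac{\zeta}{e}\Big)^{6\rho}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-logistic}.
\end{proof}

For fixed $P$ and $s$, the first bound shows that communication $o(n)$ forces
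redundancy $s+1-o(1)$. The second bound gives the whole tradeoff.

\begin{corollary}[\textbf{Optimal redundancy}]\label{cor:tradeoff}
Let $s\le P/2$, let $K$ divide $n$, and let $10P^2d\le C\le n$. Under
Assumptions 1 and 3, the least redundancy $\rho\ge1$ at which the logistic
gradient can be computed with communication at most $C$ is
\[
\Theta\Big(\min\Big\{s,\ 1+\frac{\log(n/C)}{\log(P/s)}\Big\}\Big),
\]
with absolute implied constants.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:logistic}, either $\rho>s/4$ or
$\rho\ge\log(n/(64C))/(6\log(e/\zeta))$. Together with $\rho\ge1$ and
$\zeta\le1/2$, this is the lower bound. For the upper bound, let
$r=\lceil\log(32n/C)/\log(1/\zeta)\rceil$. If $r\le s$, apply
Theorem~\ref{thm:upper}, with $\kappa\le4$. Otherwise use gradient coding, which
has redundancy $s+1$ and communication $Pd$.
\end{proof}

Finally, call a decoder \emph{linear} if its output is a linear function of the
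messages, with coefficients that depend only on $\w$ and the straggler set. The
decoders of \cite{tandon,yeabbe,lcc,pcr} for stragglers are of this kind.

\begin{theorem}[\textbf{Logistic regression, linear decoders}]\label{thm:linear}
Under Assumptions 1 and 2, a one-round scheme for the logistic loss with a linear
decoder has $\rho\ge s+1$, however long its messages are.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-linear}.
\end{proof}

\section{The Tradeoff in Serverless Optimization: Examples}

\textbf{The gradient step of OverSketched Newton}: If $\X$ and $\X^T$ are both
stored under maximum distance separable (MDS) codes, the redundancy is
$2/(1-\zeta)$ and the master receives $\Theta(n+d)$ numbers. For a fixed
straggler fraction and large $P$, Theorem~\ref{thm:logistic} shows that
communication of order $n$ cannot be avoided at any constant redundancy.
Theorem~\ref{thm:oneround} accounts for the second round: for general losses,
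dropping it raises the download to order $nd$.

\textbf{Softmax regression}: With two classes and one weight vector set to zero,
the softmax gradient is the logistic gradient. So Theorem~\ref{thm:logistic}
applies.

\textbf{Exact Hessians}: The proofs of Theorems~\ref{thm:general} and
\ref{thm:logistic} use only one coordinate of the output. They apply equally to
the entry $\sum_i\ell''(\alpha_i)x_{i,1}^2$ of the Hessian, so the same lower
bounds hold for computing the Hessian exactly.

\textbf{Least squares}: Here $\ell'$ is affine. With the coded copy of
Algorithm~\ref{algo:hybrid} alone, worker $j$ can send
$\sum_b\ell'(\mathbf p_b(z_j)^T\w)\mathbf p_b(z_j)$, and the master can
interpolate \cite{pcr}. This has redundancy $\kappa$ and $C=Pd$. The lower bounds
must therefore use the fact that the loss is not a polynomial.

\section{Proofs}

We first set up the linear algebra that all the lower bounds share. For a base
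point $\X^0\in\cU$, let $\M$ be the field of meromorphic germs at $\X^0$. For
$u\in\M$, write $Du\in\M^{nd}$ for its gradient with respect to $\X$. Spans of
gradients are taken over $\M$. For $J\subseteq[P]$ define
\begin{align*}
V_J&=\spn\{Du: u\text{ is a coordinate of }\Enc_j\text{ for some }j\in J\},\\
Y_\w&=\spn\{D\alpha_1,\dots,D\alpha_n\},\qquad
E_i=\spn\{Dx_{i,1},\dots,Dx_{i,d}\},
\end{align*}
and write $V_j=V_{\{j\}}$. Linear dependence among these gradients means that
certain minors vanish identically on $\cU$, so it does not depend on $\X^0$.

Call $\w\neq0$ \emph{generic} if (i) $\dim(V_J\cap Y_\w)\le(\dim V_J)/d$ for all
$J$, and (ii) $D\alpha_i\in V_j$ only when $E_i\subseteq V_j$. For each $J$, fix
a maximal set $B_J\subseteq[n]$ such that the vectors $D\alpha_i$, $i\in B_J$,
are independent modulo $V_J$. Write $B_j=B_{\{j\}}$. Informally, $B_J$ lists
margins that the workers in $J$ do not have.

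\begin{lemma}\label{lem:count}
All $\w$ outside a finite union of proper subspaces are generic. For generic
$\w$,
\begin{equation}\label{eq:free}
n-|B_J|\le\frac1d\sum_{j\in J}m_j\qquad\text{for all }J,
\end{equation}
and there is a set $S$ of $s$ workers with
$\big|\bigcap_{j\notin S}B_j\big|\ge n\Pi(\rho)$.
\end{lemma}
\begin{proof}
If $\w_1,\dots,\w_d$ are linearly independent, then the sum of the spaces
$Y_{\w_k}$ is direct, so $\sum_k\dim(V_J\cap Y_{\w_k})\le\dim V_J$. Hence the
vectors that violate (i) for a given $J$ do not span $\R^d$. The vectors $\w$
with $D\alpha_i\in V_j$ form a subspace, which is proper unless
$E_i\subseteq V_j$. This proves the first claim. Eq.~\eqref{eq:free} follows from
(i), because $n-|B_J|=\dim(V_J\cap Y_\w)$.

Let $r_i=|\{j:i\notin B_j\}|$. By \eqref{eq:free}, $\sum_ir_i\le\rho n$. For a
uniformly random $S$ of size $s$, the expected size of $\bigcap_{j\notin S}B_j$
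is $\sum_i\Pi(r_i)$. By Jensen's inequality this is at least $n\Pi(\rho)$.
\end{proof}

A \emph{view} is a finite tuple $\bu$ of analytic germs at $\X^0$. For a finite
set $\Gamma\subset\M$, let
\[
\cS(\bu,\Gamma)=\Big\{\sum_{\gamma\in\Gamma}\gamma\,H_\gamma\big(\bu-\bu(\X^0)\big)
:\ H_\gamma\text{ a formal power series}\Big\}.
\]
This is a real subspace of the fraction field of the formal power series in
$\X-\X^0$. By a vector field we mean a derivation
$v=\sum_{i,k}v_{i,k}\,\partial/\partial x_{i,k}$ with $v_{i,k}\in\M$. By the
chain rule, every operator $v+\lambda$ with $\lambda\in\M$ satisfies
\begin{equation}\label{eq:closed}
(v+\lambda)\,\cS(\bu,\Gamma)\subseteq\cS(\bu,\Gamma')
\quad\text{for some finite }\Gamma'\subset\M,
\end{equation}
and we may take $\Gamma'$ empty if $\Gamma$ is empty.

\begin{lemma}[\textbf{Elimination}]\label{lem:eliminate}
Let $\cS=\cS(\bu_1,\Gamma_1)+\dots+\cS(\bu_p,\Gamma_p)$. Let $\alpha$ be an
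analytic germ such that $D\alpha\notin\spn D\bu_j$ for each $j$. Then $\cS$ is
annihilated by a finite product $L$ of operators $v+\lambda$, each with
$v\alpha=1$. Consequently, $\cS$ does not contain all polynomials in $\alpha$.
\end{lemma}
\begin{proof}
By linear algebra over $\M$, there are vector fields $v_j$ with $v_j\bu_j=0$ and
$v_j\alpha=1$. We may discard zero elements of the sets $\Gamma_j$. Take
$\gamma\in\Gamma_1$ and apply $v_1-(v_1\gamma)/\gamma$. Since $v_1\bu_1=0$, this
operator maps $\gamma'H(\bu_1-\bu_1(\X^0))$ to
\[
\Big(v_1\gamma'-\gamma'\,\frac{v_1\gamma}{\gamma}\Big)H(\bu_1-\bu_1(\X^0)).
\]
So it removes the term $\gamma'=\gamma$ and creates no new term for $\bu_1$. By
\eqref{eq:closed}, the other sets $\Gamma_j$ are replaced by finite sets. After
finitely many such steps $\Gamma_1$ is empty. We then treat
$\Gamma_2,\dots,\Gamma_p$ in turn, using $v_2,\dots,v_p$. Empty sets stay empty,
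so the product $L$ of all operators used annihilates $\cS$.

If $L$ has $N$ factors, then for every polynomial $\varphi$,
\[
L\varphi(\alpha)=\varphi^{(N)}(\alpha)+\sum_{l<N}b_l\,\varphi^{(l)}(\alpha),
\]
with $b_l\in\M$ independent of $\varphi$. If this vanishes for
$\varphi=1,z,\dots,z^{N-1}$, then $b_0,b_1,\dots,b_{N-1}$ vanish in turn. In that
case $L\alpha^N=N!\neq0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pf-upper}

The polynomials that the master interpolates from replies have degree at most
$2K-2<P-s$. So Algorithm~\ref{algo:hybrid} is correct, whichever workers straggle
in each round. The raw copies contribute redundancy $r$, and the coded copy
contributes $P/K=\kappa$. If $N$ blocks are lost, the last two rounds cost at
most $2PN+2P+Pd$, where a set of workers is announced as one integer.

Suppose that $K\binom Pr$ divides $n$. Use every $r$-set equally often as $R_b$.
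Then $N\le\nu:=(n/K)\Pi(r)$, and the first round costs $r\binom Prd$. This gives
the second claim.

In general, choose the sets $R_b$ independently and uniformly. For a fixed $S$ of
size $s$, the number $N$ of blocks with $R_b\subseteq S$ is binomial with mean
$\nu$. Hence $\mathbb E\,2^N\le e^\nu$ and $\mathbb P(N\ge2\nu+P)\le2^{-P}$.
There are fewer than $2^P$ sets $S$, so some choice has $N<2\nu+P$ for all of
them.

Now replace the first round by $P-s$ cheaper rounds. The master keeps a set of
\emph{credited} workers, initially empty, and announces it in each round. Every
uncredited worker sends the partial gradient over those of its raw blocks that no
credited worker holds. While fewer than $P-s$ workers are credited, some
uncredited worker replies. The master keeps one such reply and credits its
sender. In the end the uncredited workers form a set $S$ of size $s$, and every
block with $R_b\not\subseteq S$ has been counted exactly once. These rounds cost
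at most $P^2(d+1)$. Since $P\ge3$, the total is at most
\[
P^2(d+1)+2P(2\nu+P)+2P+Pd\le4\kappa n\Pi(r)+5P^2d.
\]

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:pf-general}

We would like to differentiate the protocol with respect to the loss. The
protocol need not depend on the loss even continuously, so we differentiate
algebraically, with a derivation of the field $\R$.

{\bf Choice of the loss:}
Consider a rational point $(\X^0,\w)\in\cU\times\R^d$ at which the margins
$\alpha_i^0$ are distinct. Let $F\subset\R$ be the countable field generated by
the Taylor coefficients of all $\Enc_j$ at $\X^0$. Write
\[
\ell_\ba'(z)=\sum_{l\ge0}t_{i,l}\,(z-\alpha_i^0)^l\qquad\text{near }\alpha_i^0 .
\]
We claim that, almost surely, the numbers $t_{i,l}$ are algebraically independent
over $F$.

Fix $q$. The vector $(t_{i,l})_{i\le n,\,l\le q}$ is an affine function of $\ba$,
and the coefficient of $a_k$ is a nonzero multiple of
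$(k^{-l-1}e^{\alpha_i^0/k}/l!)_{i,l}$. These coefficient vectors span
$\R^{n(q+1)}$. Indeed, a vector orthogonal to all of them gives an entire
function $\sum_{i,l}b_{i,l}z^{l+1}e^{\alpha_i^0z}$ that vanishes at every
$z=1/k$. It vanishes identically, so all $b_{i,l}$ are zero. Conditioning on all
$a_k$ except those of a basis, we see that $(t_{i,l})$ has a density. Hence it
almost surely avoids the zero sets of the countably many nonzero polynomials over
$F$. This proves the claim.

There are countably many rational points, so almost every $\ba$ has this property
at all of them. Fix such an $\ba$ and any protocol for $\ell_\ba$. Choose a
rational point $(\X^0,\w)$ with distinct margins and generic $\w$ that lies in
the open set of Assumption 2 for every straggler set. From now on $\w$ is fixed.

{\bf Linearization:}
Fix a straggler set $S$. For $j\notin S$, let the view $\bu_j$ consist of
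$\Enc_j$ and the $c_j$ numbers that worker $j$ receives, all regarded as germs in
$\X$. Let $\bu_0$ consist of the $c_0$ numbers that the master receives. Then
$c_0+\sum_{j\notin S}c_j\le C$.

Fix an example $i$ and a real polynomial $\varphi$. By algebraic independence,
there is a derivation $\delta:F(t_{i',l}:i',l)\to\R$ that vanishes on $F$,
vanishes on $t_{i',l}$ for $i'\ne i$, and satisfies
$\sum_l\delta(t_{i,l})(z-\alpha_i^0)^l=\varphi(z)$. In characteristic zero,
derivations extend to all field extensions, so we extend $\delta$ to $\R$. Let it
act on formal power series in $\X-\X^0$ coefficient by coefficient. Since $\X^0$
and $\w$ are rational,
\begin{equation}\label{eq:deltaout}
\delta\Enc_j=0\quad\text{for all }j,\qquad
\delta\big(\nabla f(\w)\big)=\varphi(\alpha_i)\,\x_i .
\end{equation}

Each message, and each coordinate of the output, has the form
$\mu=H(\bar\bu)$. Here $\bar\bu=\bu-\bu(\X^0)$, the tuple $\bu$ is the part of
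its view that the party has at that time, and $H$ is a convergent power series.
The product rule gives
\begin{equation}\label{eq:chain}
\delta\mu=(\delta H)(\bar\bu)+\sum_k(\partial_kH)(\bar\bu)\;\delta\bar u_k .
\end{equation}
The first term is a formal series in the party's view. Each factor
$(\partial_kH)(\bar\bu)$ lies in $\M$ and does not depend on $\delta$. If $u_k$
is a stored number, then $\delta\bar u_k=0$. If it is an earlier message, then
$\delta\bar u_k$ is $\delta u_k$ minus a real constant. By induction over the
messages, there are finite sets $\Gamma_j\subset\M$, \emph{independent of
$\delta$}, such that $\delta$ maps every output coordinate into
$\sum_j\cS(\bu_j,\Gamma_j)$.

Take the first coordinate in \eqref{eq:deltaout}, and divide the elements of each
$\Gamma_j$ by $x_{i,1}$. The resulting sum of spaces contains
$\varphi(\alpha_i)$ for every polynomial $\varphi$. By
Lemma~\ref{lem:eliminate},
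\begin{equation}\label{eq:someone}
\text{for every }i\text{ there is a party }j\text{ with }
D\alpha_i\in\spn D\bu_j .
\end{equation}

{\bf Counting:}
Take $S$ from Lemma~\ref{lem:count} and let $\Lambda=\bigcap_{j\notin S}B_j$. Put
$V_0=0$. For each party $j$, the vectors $D\alpha_i$ with $i\in\Lambda$ are
independent modulo $V_j$, and $\spn D\bu_j$ has dimension at most $c_j$ modulo
$V_j$. So party $j$ accounts for at most $c_j$ indices $i\in\Lambda$ in
\eqref{eq:someone}. Therefore $C\ge|\Lambda|\ge n\Pi(\rho)$.

\subsection{Proof of Theorem \ref{thm:oneround}}\label{sec:pf-oneround}

Note that $\kappa_0<s+1$, because $P>s+1$. Choose $\ba$ and $(\X^0,\w)$ as in
Section~\ref{sec:pf-general}. Let $\bmu_j$ be the message of worker $j$, and let
$M_j=\spn D\bmu_j\subseteq V_j$. Let $R_i=\{j:E_i\subseteq V_j\}$. We claim that,
for every set $T$ of $P-s$ workers,
\begin{equation}\label{eq:download}
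R_i\cap T=\emptyset\quad\Longrightarrow\quad
E_i\subseteq M_T:=\sum_{j\in T}M_j .
\end{equation}

Suppose that $R_i\cap T=\emptyset$. Since $\w$ is generic,
$D\alpha_i\notin V_j$ for all $j\in T$. The workers receive nothing, so
\eqref{eq:someone} gives $D\alpha_i\in M_T$. Suppose further that
$Dx_{i,k}\notin M_T$ for some $k$. Choose a vector field $v$ with $v\bmu_j=0$ for
all $j\in T$ and $vx_{i,k}=1$. Then $v\alpha_i=0$. Let $\Phi$ be the $k$-th
coordinate of the decoder for $T$. By \eqref{eq:deltaout} and \eqref{eq:chain},
\[
\varphi(\alpha_i)\,x_{i,k}-(\delta\Phi)(\bar\bmu_T)\ \in\
\sum_{j\in T}\cS(\Enc_j,\Gamma_j),
\]
where $\Gamma_j$ consists of the partial derivatives of $\Phi$ with respect to
the message of worker $j$. Apply $v$. The left side becomes $\varphi(\alpha_i)$.
By \eqref{eq:closed}, it lies in $\sum_{j\in T}\cS(\Enc_j,\Gamma_j')$, with
finite sets $\Gamma_j'$ independent of $\varphi$. This contradicts
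Lemma~\ref{lem:eliminate}, and \eqref{eq:download} follows.

Let $I=\{i:|R_i|\le s\}$. For each $i\in I$, some $T$ avoids $R_i$. The messages
do not depend on $T$, so $\sum_{j=1}^PM_j$ contains $E_i$ for all $i\in I$. Hence
$C\ge d|I|$.

It remains to bound $|I|$. Let $E'=\bigoplus_{i\notin I}E_i$, and let $\bar V_j$
be the image of $V_j$ modulo $E'$. By \eqref{eq:download}, any $P-s$ of the
spaces $V_j$ span $\M^{nd}$. So $\sum_{j\in T}\dim\bar V_j\ge d|I|$ for every
$T$, and averaging over $T$ gives $\sum_j\dim\bar V_j\ge\kappa_0d|I|$. Therefore
\[
\rho nd\ge\sum_j\dim(V_j\cap E')+\sum_j\dim\bar V_j
\ge(s+1)\,d\,(n-|I|)+\kappa_0\,d\,|I| .
\]
This rearranges to $|I|\ge\phi n$, which proves the lower bound.

For the converse, store $\phi n$ examples under a $(P,P-s)$ MDS code, and let
each worker send its entire share of them. Handle the other examples by gradient
coding \cite{tandon}. The redundancy is $\kappa_0\phi+(s+1)(1-\phi)=\rho$, and
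the communication is $\kappa_0\phi nd+Pd$.

\subsection{Proof of Theorem \ref{thm:logistic}}\label{sec:pf-logistic}

The Taylor coefficients of the logistic loss are algebraically dependent, so the
argument of Section~\ref{sec:pf-general} does not apply. Instead, we freeze the
data and shift the arguments of the exponentials inside the programs. The shifts
become the input of a new problem, in which every party has a \emph{linear} view,
whatever the original encoding was. We treat that problem first.

\begin{lemma}[\textbf{Linear views}]\label{lem:cube}
Let $\mathcal H$ be a finite-dimensional complex vector space. Let
$\eta_1,\dots,\eta_n$ be independent linear forms on it, and let
$\psi_1,\dots,\psi_n$ be non-polynomial holomorphic germs at $0$. Suppose that
there are $q$ parties, and that party $j$ sees the values at $h\in\mathcal H$ of
the forms in a subspace $A_j\subseteq\mathcal H^*$. Suppose that, for $h$ near
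$0$, they exchange $c$ numbers in a fixed pattern and one of them outputs
$G(h)=\sum_i\psi_i(\eta_i(h))$, where all messages and the output are holomorphic
functions of their arguments. If the forms $\eta_i$, $i\in\Lambda$, are
independent modulo $A_j$ for each $j$, then $|\Lambda|\le2^{q+1}c$.
\end{lemma}
\begin{proof}
Write the messages as $\mu_k=H_k(h,\mu_1,\dots,\mu_{k-1})$ for $k\le c$, and the
output as $\mu_{c+1}$ in the same form. If party $j$ produces $\mu_k$, then $H_k$
is invariant under translations of its first argument by
$A_j^\perp\subseteq\mathcal H$. The chain rule is a triangular linear system for
the derivatives of the $\mu_k$. Solving it gives holomorphic functions
$\lambda_k(h)$, with $\lambda_{c+1}=1$, such that
\begin{equation}\label{eq:adjoint}
\partial G=\sum_{k=1}^{c+1}\lambda_k(h)\,(\partial H_k)\big(h,\bmu(h)\big)
\end{equation}
for every directional derivative $\partial$ on $\mathcal H$. On the right,
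$\partial$ acts on the first argument only.

Let $Z$ be the germ defined by the $2c$ equations $\mu_k(h)=\mu_k(0)$ and
$\lambda_k(h)=\lambda_k(0)$, $k\le c$. Since the $\eta_i$ are independent, for
each $i$ there is a direction with $\partial G=\psi_i'(\eta_i(h))$. By
\eqref{eq:adjoint},
\begin{equation}\label{eq:additive}
\psi_i'(\eta_i(h))=\sum_{j=1}^qg_{i,j}(h)\qquad\text{for }h\in Z,
\end{equation}
where $g_{i,j}$ is holomorphic near $0$ and invariant under $A_j^\perp$.

Let $W$ be the germ of all
$(h,h_1,\dots,h_q)\in\mathcal H\times A_1^\perp\times\dots\times A_q^\perp$ such
that $h+\sum_{j\in J}h_j\in Z$ for every $J\subseteq[q]$. It contains the origin
and is defined by $2^{q+1}c$ holomorphic equations. So its codimension is at most
$2^{q+1}c$.

Take the alternating sum of \eqref{eq:additive} over the $2^q$ vertices of such a
cube. Each $g_{i,j}$ cancels. Hence, on $W$,
\begin{equation}\label{eq:cube}
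\Delta_i\big(\eta_i(h),\eta_i(h_1),\dots,\eta_i(h_q)\big)=0,\quad\text{where }\
\Delta_i(y_0,\dots,y_q)=\sum_{J\subseteq[q]}(-1)^{|J|}
\psi_i'\Big(y_0+\sum_{j\in J}y_j\Big).
\end{equation}
The function $\Delta_i$ is not identically zero: its mixed derivative in
$y_1,\dots,y_q$ at $y_1=\dots=y_q=0$ is $\pm\psi_i^{(q+1)}(y_0)$. By hypothesis,
the $(q+1)|\Lambda|$ forms $\eta_i(h),\eta_i(h_1),\dots,\eta_i(h_q)$ with
$i\in\Lambda$ are independent, so they are part of a coordinate system. The
equations \eqref{eq:cube} for $i\in\Lambda$ involve disjoint sets of these
coordinates. They therefore define a germ of codimension $|\Lambda|$, and this
germ contains $W$.
\end{proof}

We use the following case of Ax's theorem \cite[Theorem 3]{ax}.

\begin{theorem}[\textbf{Ax--Schanuel}]\label{thm:ax}
Let $\cK$ be a field of characteristic zero with a derivation $\partial$, and let
$\cK_0=\ker\partial$. Let $z_1,\dots,z_k\in\cK$ and
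$y_1,\dots,y_k\in\cK\setminus\{0\}$ satisfy $\partial y_l=y_l\,\partial z_l$,
where $k\ge1$. If $z_1,\dots,z_k$ are linearly independent over $\Q$ modulo
$\cK_0$, then $\cK_0(z_1,y_1,\dots,z_k,y_k)$ has transcendence degree at least
$k+1$ over $\cK_0$.
\end{theorem}

{\bf Reduction to a straight-line program:}
Fix a straggler set. The protocol has countably many execution paths, where a
path records the outcome ($<$, $=$ or $>$) of each comparison. By Baire's
theorem, every ball in $\cU\times\R^d$ contains a smaller ball in which the
inputs following some one path are dense. Near such an input, all values computed
along the path are analytic. The strict inequalities persist nearby, and the
equalities hold on a dense set and hence identically. So a whole neighborhood
follows the path. Thus, on an open dense set, the protocol is locally a
straight-line program. In particular, Assumption 2 holds.

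Choose $(\X^0,\w^0)$ in this set for every straggler set, with $\w^0$ generic and
$x^0_{i,1}\ne0$ for all $i$. Define $\alpha_i=\x_i^T\w^0$ and the sets $B_J$ with
respect to $\w^0$. We consider the queries $\w=t\w^0$ for $t$ near $1$. We write
the trigonometric functions and their inverses through the complex $\exp$ and
$\log$. The only non-arithmetic gates are then $\exp$ and branches of $\log$.

{\bf Shifting the exponentials:}
Fix a straggler set again. Let $\cK$ be the field of complex meromorphic germs in
$(\X,t)$ at $(\X^0,1)$, and let $\cK_0$ be the kernel of $\partial/\partial t$.
The data, the constants of the program and \emph{all stored numbers} lie in
$\cK_0$.

List the non-arithmetic gates of all parties in order of execution. Append $n$
reference gates that compute $e^{t\alpha_i}$ and belong to no party. To each gate
$g$ attach the analytic germ $z_g$ that is its input, if it is an $\exp$ gate, or
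its output, if it is a $\log$ gate. In both cases the gate reads one element of
the pair $(z_g,e^{z_g})$ and writes the other. Let $\cA$ be the $\Q$-span of the
$z_g$ in $\cK/\cK_0$, and let $\mathcal H$ be the finite-dimensional complex
space of $\Q$-linear maps $h:\cA\to\CC$.

The \emph{shifted program} replaces each $\exp$ gate $g$ by
$z\mapsto\exp(z+h(z_g))$ and each $\log$ gate $g$ by $y\mapsto\log y-h(z_g)$. All
its values are holomorphic germs in $(\X,t,h)$ at $(\X^0,1,0)$.

\begin{lemma}\label{lem:twist}
The shifted program outputs $\sum_i\ell'\big(t\alpha_i+h(t\alpha_i)\big)\,\x_i$.
\end{lemma}
\begin{proof}
Let $F_0=\cK_0(t)$ and $F_g=F_{g-1}(z_g,e^{z_g})$. Let $k_g$ be the dimension of
the $\Q$-span of $z_1,\dots,z_g$ modulo $\cK_0$. We regard germs in $(\X,t,h)$ as
elements of the power series ring $\cK[[h]]$. We prove two statements by induction
on $g$. First, $F_g$ has transcendence degree $k_g+1$ over $\cK_0$. Second, there
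is a ring homomorphism $\Psi:F_g\to\cK[[h]]$ such that
\begin{itemize}
\item $\Psi$ is the identity on $F_0$, and $\Psi(u)$ has constant term $u$ for
every $u$;
\item $\Psi$ maps each value computed so far to the corresponding value of the
shifted program.
\end{itemize}
Arithmetic operations commute with $\Psi$. For a gate $g$ whose input is mapped
correctly, the output is mapped correctly if and only if
\begin{equation}\label{eq:inv}
\Psi(e^{z_g})=\exp\big(\Psi(z_g)+h(z_g)\big).
\end{equation}
Both statements hold for $g=0$. For the inductive step there are two cases.

Suppose that $k_g=k_{g-1}+1$. By Theorem~\ref{thm:ax}, $F_g$ has transcendence
degree at least $k_g+1$. It is generated over $F_{g-1}$ by the output of the
gate. So that output is transcendental over $F_{g-1}$, and the degree is exactly
$k_g+1$. Extend $\Psi$ by mapping the output to its shifted value. A nonzero
polynomial in the output is mapped to a series with nonzero constant term, which
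is a unit. So $\Psi$ is defined on the field $F_g$.

Suppose that $k_g=k_{g-1}$. Then there are integers $N\ge1$ and $N_l$, and an
analytic germ $\gamma\in\cK_0$, with
\[
Nz_g=\gamma+\sum_{l<g}N_lz_l,\qquad
(e^{z_g})^N=e^\gamma\prod_{l<g}(e^{z_l})^{N_l}.
\]
Since $e^\gamma\in\cK_0$, the extension $F_g/F_{g-1}$ is algebraic. By Hensel's
lemma, $\Psi$ has a unique extension to $F_g$ that preserves constant terms.
Apply it to the two identities, and use \eqref{eq:inv} for $l<g$. Because $h$ is
$\Q$-linear, $Nh(z_g)=\sum_lN_lh(z_l)$, and we obtain
\[
\Psi(e^{z_g})^N=\exp\big(N\Psi(z_g)+Nh(z_g)\big).
\]
The two sides of \eqref{eq:inv} thus have the same $N$-th power and the same
nonzero constant term, so they are equal. This completes the induction.

The original output equals $-\sum_i\x_i/(1+e^{t\alpha_i})$, and this is an
identity in the last field $F_g$. Apply $\Psi$, and use \eqref{eq:inv} for the
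reference gates.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $J_1,\dots,J_p$ be sets of workers that together miss at most $s$ workers.
Then $\big|\bigcap_{k=1}^pB_{J_k}\big|\le2^{p+3}C$.
\end{lemma}
\begin{proof}
Let the missed workers be the stragglers. Assign each other worker to the first
set $J_k$ that contains it, and treat the workers assigned to $J_k$ as a single
party $k$. The master is party $0$, with $J_0=\emptyset$ and $B_{J_0}=[n]$. Let
$\mathbf r_k(\X,t)$ be the tuple of the $c_k$ numbers that party $k$ receives
from other parties, so that $\sum_kc_k\le C$. Let $\cA_k\subseteq\cA$ be spanned
by the $z_g$ of the gates of party $k$. Let $\eta_i\in\cA$ be the class of
$t\alpha_i$. The $\eta_i$ are independent over $\Q$.

We show that few combinations of the $\eta_i$ lie in $\cA_k$. Suppose that
$\sum_{i\in B_{J_k}}b_i\eta_i\in\cA_k$ with $b_i\in\Q$. Then
\[
t\sum_ib_i\alpha_i=H\big((\Enc_j(\X))_{j\in J_k},\,\mathbf r_k(\X,t),\,t\big)
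+\gamma
\]
for an analytic function $H$ and some $\gamma\in\cK_0$. Differentiate in $t$ at
$t=1$. This expresses $\sum_ib_i\alpha_i$ as an analytic function of the storage
of $J_k$ and of the $2c_k$ numbers $\mathbf r_k(\X,1)$ and
$\partial_t\mathbf r_k(\X,1)$. So $\sum_ib_iD\alpha_i$ lies in a fixed space of
dimension at most $2c_k$ modulo $V_{J_k}$. (Passing to complex coefficients does
not change any rank.) The $D\alpha_i$ with $i\in B_{J_k}$ are independent modulo
$V_{J_k}$. Hence such vectors $(b_i)$ form a rational space of dimension at most
$2c_k$.

After deleting at most $2c_k$ indices from $B_{J_k}$, the remaining $\eta_i$ are
therefore independent modulo $\cA_k$. Do this for $k=0,\dots,p$. At most $2C$
indices are deleted from $\bigcap_kB_{J_k}$. Call the remaining set $\Lambda$.

Now fix $(\X,t)=(\X^0,1)$ in the shifted program, and regard $h$ as the input. The
program of party $k$ depends on $h$ only through its values on $\cA_k$. We have
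$\mathcal H^*=\cA\otimes\CC$, and extending scalars preserves independence. By
Lemma~\ref{lem:twist}, the first output coordinate is
$\sum_i\psi_i(\eta_i(h))$, where $\psi_i(y)=x^0_{i,1}\,\ell'(\alpha_i(\X^0)+y)$
is not a polynomial. Lemma~\ref{lem:cube}, with $q=p+1$ and
$A_k=\cA_k\otimes\CC$, gives $|\Lambda|\le2^{p+2}C$. Adding the $2C$ deleted
indices proves the lemma.
\end{proof}

{\bf Choice of the cover:}
For the first bound of the theorem, take $S$ from Lemma~\ref{lem:count}, and let
the sets $J_k$ be the $P-s$ singletons outside $S$. Lemma~\ref{lem:cover} gives
$n\Pi(\rho)\le2^{P-s+3}C$.

For the second bound, let $1\le\rho\le s/4$ and
$p=\lceil4\rho\ln(e/\zeta)\rceil\ge4$. Draw $J_1,\dots,J_p$ independently, where
each worker joins each set independently with probability $1/(2\rho)$. By
\eqref{eq:free}, $\mathbb E|B_{J_1}|\ge n/2$. By independence and Jensen's
inequality,
\[
\mathbb E\,\Big|\bigcap_{k=1}^pB_{J_k}\Big|
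=\sum_{i=1}^n\mathbb P(i\in B_{J_1})^p\ge n\,2^{-p}.
\]
Each worker is missed by all the sets with probability at most $e^{-p/(2\rho)}$,
independently of the other workers. So the probability that more than $s$ workers
are missed is at most
\[
\binom Ps e^{-ps/(2\rho)}\le\Big(\frac e\zeta\Big)^se^{-ps/(2\rho)}
\le e^{-ps/(4\rho)}\le e^{-p}<2^{-p-1}.
\]
Such outcomes contribute less than $n2^{-p-1}$ to the expectation. Hence some
outcome misses at most $s$ workers and has $|\bigcap_kB_{J_k}|\ge n2^{-p-1}$. By
Lemma~\ref{lem:cover},
\[
C\ge n\,2^{-2p-4}\ge\frac n{64}\Big(\frac\zeta e\Big)^{8\rho\ln2}
\ge\frac n{64}\Big(\frac\zeta e\Big)^{6\rho}.
\]

\subsection{Proof of Theorem \ref{thm:linear}}\label{sec:pf-linear}

Choose $(\X^0,\w^0)$ in the open set of Assumption 2 for every straggler set,
with $\w^0$ generic. Put $\alpha_k=\x_k^T\w^0$ and
$R_i=\{j:E_i\subseteq V_j\}$. Since
$\rho nd\ge\sum_j\dim V_j\ge d\sum_i|R_i|$, it suffices to show that
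$|R_i|\ge s+1$ for every $i$.

Suppose instead that a set $T$ of $P-s$ workers avoids $R_i$. Then
$D\alpha_i\notin V_j$ for $j\in T$. The decoder is linear, so for every $t$ near
$1$ the germ $\sum_k\ell'(t\alpha_k)x_{k,1}$ lies in
$\sum_{j\in T}\cS(\Enc_j,\{1\})$. This space does not depend on $t$. Apply the
operator $L$ of Lemma~\ref{lem:eliminate} with $\alpha=\alpha_i$, and let $N$ be
its number of factors. We obtain
\begin{equation}\label{eq:poles}
\sum_{k=1}^n\sum_{l=0}^Nb_{k,l}(\X)\,t^l\,\ell^{(l+1)}(t\alpha_k)=0,
\end{equation}
where the $b_{k,l}\in\M$ do not depend on $t$, and $b_{i,N}=x_{i,1}$.

Fix $\X$ near $\X^0$ such that all $b_{k,l}$ are finite, $x_{i,1}$ and $\alpha_i$
are nonzero, and $\alpha_k/\alpha_i$ is not an integer for $k\ne i$. The left
side of \eqref{eq:poles} is meromorphic in $t\in\CC$, so it vanishes identically.
The poles of $\ell'(z)=-1/(1+e^z)$ are simple and lie at the odd multiples of
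$\pi\sqrt{-1}$. At $t=\pi\sqrt{-1}/\alpha_i$, the term $(k,l)=(i,N)$ has a pole
of order $N+1$. The other terms with $k=i$ have poles of lower order, and the
terms with $k\ne i$ have none. This is a contradiction.

\section{Conclusions}

We determined how storage trades against communication when an exact gradient
must survive stragglers and the data may be encoded by any analytic map. For
logistic regression, the best possible communication decays exponentially in the
redundancy, and a mixture of replicas and one coded copy attains the optimal
redundancy up to a constant factor. In particular, the vectors of length $n$ in
OverSketched Newton cannot be avoided at constant redundancy. For encodings that
serve all losses, its second round cannot be dropped without downloading a
constant fraction of the data.

Two questions remain open. We do not know whether the sharper bounds of
Theorems~\ref{thm:general} and \ref{thm:oneround} hold for the logistic loss
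itself. We also do not know whether a comparable lower bound holds for arbitrary
encodings of the bits of quantized data, where our analytic tools do not apply.

\begin{thebibliography}{99}

\bibitem{osn} V.~Gupta, S.~Kadhe, T.~Courtade, M.~W. Mahoney, and
K.~Ramchandran, ``OverSketched Newton: Fast convex optimization for serverless
systems,'' arXiv:1903.08857, 2019.

\bibitem{tandon} R.~Tandon, Q.~Lei, A.~G. Dimakis, and N.~Karampatziakis,
``Gradient coding: Avoiding stragglers in distributed learning,'' in
\emph{Proc. ICML}, 2017.

\bibitem{lee} K.~Lee, M.~Lam, R.~Pedarsani, D.~Papailiopoulos, and
K.~Ramchandran, ``Speeding up distributed machine learning using codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{pcr} S.~Li, S.~M. Mousavi Kalan, Q.~Yu, M.~Soltanolkotabi, and A.~S.
Avestimehr, ``Polynomially coded regression: Optimal straggler mitigation via
data encoding,'' arXiv:1805.09934, 2018.

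\bibitem{lcc} Q.~Yu, S.~Li, N.~Raviv, S.~M. Mousavi Kalan, M.~Soltanolkotabi,
and A.~S. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency,
security, and privacy,'' in \emph{Proc. AISTATS}, 2019.

\bibitem{yeabbe} M.~Ye and E.~Abbe, ``Communication-computation efficient
gradient coding,'' in \emph{Proc. ICML}, 2018.

\bibitem{wls} S.~Wang, J.~Liu, and N.~Shroff, ``Fundamental limits of approximate
gradient coding,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~3, 2019.

\bibitem{gw} M.~Glasgow and M.~Wootters, ``Approximate gradient coding with
optimal decoding,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~2, 2021.

\bibitem{cpml} J.~So, B.~G\"uler, and A.~S. Avestimehr, ``CodedPrivateML: A fast
and privacy-preserving framework for distributed machine learning,''
\emph{IEEE J. Sel. Areas Inf. Theory}, vol.~2, 2021.

\bibitem{berrut} T.~Jahani-Nezhad and M.~A. Maddah-Ali, ``Berrut approximated
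coded computing: Straggler resistance beyond polynomial computing,''
\emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~45, 2023.

\bibitem{gcc} P.~Moradi, B.~Tahmasebi, and M.~A. Maddah-Ali,
``Learning-theoretic foundation for general coded computing: The straggler
setting,'' arXiv:2608.28910, 2026.

\bibitem{sw} N.~Shutty and M.~Wootters, ``Low-bandwidth recovery of linear
functions of Reed--Solomon-encoded data,'' in \emph{Proc. ITCS}, 2022.

\bibitem{abelson} H.~Abelson, ``Lower bounds on information transfer in
distributed computations,'' \emph{J. ACM}, vol.~27, 1980.

\bibitem{lt} Z.-Q. Luo and J.~N. Tsitsiklis, ``On the communication complexity of
distributed algebraic computation,'' \emph{J. ACM}, vol.~40, 1993.

\bibitem{ds} P.~Diaconis and M.~Shahshahani, ``On nonlinear functions of linear
combinations,'' \emph{SIAM J. Sci. Stat. Comput.}, vol.~5, 1984.

\bibitem{vh} A.~G. Vitushkin and G.~M. Henkin, ``Linear superpositions of
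functions,'' \emph{Russian Math. Surveys}, vol.~22, 1967.

\bibitem{ostrowski} A.~Ostrowski, ``\"Uber Dirichletsche Reihen und algebraische
Differentialgleichungen,'' \emph{Math. Z.}, vol.~8, 1920.

\bibitem{bns} L.~Babai, N.~Nisan, and M.~Szegedy, ``Multiparty protocols,
pseudorandom generators for logspace, and time-space trade-offs,''
\emph{J. Comput. Syst. Sci.}, vol.~45, 1992.

\bibitem{bs} W.~Baur and V.~Strassen, ``The complexity of partial derivatives,''
\emph{Theoret. Comput. Sci.}, vol.~22, 1983.

\bibitem{kmz} S.~Kopparty, G.~Moshkovitz, and J.~Zuiddam, ``Geometric rank of
tensors and subrank of matrix multiplication,'' in \emph{Proc. CCC}, 2020.

\bibitem{ax} J.~Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.},
vol.~93, pp.~252--268, 1971.

\bibitem{risch} R.~H. Risch, ``Algebraic properties of the elementary functions
of analysis,'' \emph{Amer. J. Math.}, vol.~101, 1979.

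\end{thebibliography}
\end{document}
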